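# Undirected Arc Orienteering and Node Orienteering Have the Same Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether moving the profits of an undirected orienteering instance from the nodes to the edges makes it any harder to approximate. The reduction of Gavalas et al. loses a factor of 3, and we show that an arbitrarily small loss suffices. For undirected graphs and every fixed $\epsilon>0$ we obtain the following, in polynomial time and without exceeding the time budget. (i) Any $\rho$-approximation algorithm for the unit-profit Orienteering Problem, even one restricted to closed walks, gives a $(\rho+\epsilon)$-approximation algorithm for the Arc and the Mixed Orienteering Problems with prescribed end nodes. (ii) Both problems therefore have a $(2+\epsilon)$-approximation algorithm, improving the ratio $6+\epsilon+o(1)$. (iii) If the profit of every edge equals its travel time, the Arc Orienteering Problem has a $(4/3+\epsilon)$-approximation algorithm. The exponent of the running time grows very quickly with $1/\epsilon$.

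**Keywords:** Arc Orienteering Problem, Orienteering Problem, Mixed Orienteering Problem, approximation-preserving reductions.

## 1 Introduction

An instance of the Arc Orienteering Problem (AOP) [17] consists of a graph with a travel time and a profit on every edge, two nodes $s,l$, and a budget $B$. We seek a most profitable $s$–$l$ walk of length at most $B$, where an edge costs time at every traversal but pays only once. In the Orienteering Problem (OP) the profits lie on the nodes, and in the Mixed Orienteering Problem (MOP) they lie on both. Edge profits model a traveller, such as a recreational cyclist, who values the roads themselves.

Gavalas, Konstantopoulos, Mastakas, Pantziou and Vathis [10] showed that in directed graphs the AOP inherits the approximation ratio of the OP. In undirected graphs their reduction loses a factor of 3, or 2 for unit profits. The reason is that, once the profit of an edge is placed on nodes inside it, a walk can collect that profit and turn back without crossing the edge. Their reduction from node profits to edge profits loses nothing. This raises the question of whether undirected edge profits are really harder than node profits.

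We show that they are not. All algorithms below are deterministic and run in polynomial time for fixed $\epsilon>0$. Our contributions, all for undirected graphs, are these:

- A $\rho$-approximation for the unit-profit OP gives a $(\rho+\epsilon)$-approximation for the MOP (Theorem 10). Consequently:
  - the AOP and the MOP have a $(2+\epsilon)$-approximation, improving the ratios $6+\epsilon+o(1)$ and, for unit profits, $4+\epsilon$ of [10];
  - the OP, the AOP and the MOP share one approximation threshold, whether the walk is open or closed and whether or not its ends are prescribed.
- If profits equal travel times, so that the aim is to see as much distinct road as possible, the AOP has a $(4/3+\epsilon)$-approximation (Theorem 14). This covers the problem of traversing the most distinct edges in $B$ steps.

The exponents of the running times are very large, so these are results about approximability rather than practical methods.

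Section 2 reviews earlier work. Section 3 converts edge profits into node profits at the price of one edge. To make that price negligible we guess the most profitable edges, which breaks the solution into several walks that compete for the same profits. Sections 4 and 5 solve this problem with several walks. Section 6 proves the reduction, and Section 7 treats profits equal to travel times.

## 2 Related work

Blum et al. [5] gave the first constant-factor approximation for the rooted OP. They measured a walk by its *excess*, its length minus the distance between its ends, and used dynamic programming over balls around the root. Bansal et al. [2] obtained the ratio 3 with both ends prescribed, and Chekuri, Korula and Pál [6] obtained $2+\epsilon$. Friggstad and Swamy [9] reduce the version with two prescribed ends to a rooted variant, losing a factor of 2. We know of no published improvement on the bounds of [10] for the undirected AOP.

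For minimization problems, replacing an edge by a long path is a known device. Lampis [13] used it to force edges into TSP tours. Li et al. [15] used it to reduce the rural postman problem to the TSP, and Alimi [1] used it for the prize-collecting version. In those problems a partly traversed edge can be completed or abandoned on its own, because there is no budget to respect.

Traub, Vygen and Zenklusen [18] reduced the path TSP to the TSP by recursively guessing the edges in cuts that an optimum crosses rarely. Li [14] extended this to prize-collecting problems, using Steiner forest duals. Section 4 adapts these ideas to orienteering. By itself, this method overruns the budget by a small fraction of the *length* of the optimum.

The usual way to recover time is to shortcut a piece of small profit and large excess, as in Chen and Har-Peled [7] and Gottlieb, Krauthgamer and Rika [12]. This recovers only a fraction of the *excess*, which may be far smaller than the length. Our main new step, Lemma 7, closes this gap for several overlapping walks in an arbitrary metric. It rests on Lemma 6, an approximate form of the geometry that Bentert et al. [3], following Lochet [16], use for disjoint shortest paths.

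## 3 The Arc Orienteering Problem

Let $G$ be a connected undirected graph with nonnegative integer travel times $t_e$ and nonnegative rational profits $p_e$. To cover the MOP we also allow node profits $p_v$. The profit $p(W)$ of a walk is the total profit of its distinct nodes and edges. We assume that some $s$–$l$ walk has length at most $B$, and write OPT for the largest profit of such a walk.

For $N\ge3$, let $G_N$ arise by replacing every edge $e$ with a path of $N$ *segments* of length $t_e/N$. After scaling we may assume that these lengths are integers. Each of the $N-1$ *inner* nodes of the path gets profit $\pi(v)=p_e/N$, and an original node gets $\pi(v)=p_v$. A walk $W$ of $G$ becomes a walk of $G_N$ with the same length and with node profit at least $(1-1/N)p(W)$. In the other direction, only one edge is lost.

**Lemma 1.** *Let $p_{\max}$ be the largest edge profit. From an $s$–$l$ walk $W'$ in $G_N$ we can compute in polynomial time an $s$–$l$ walk $W$ in $G$ that is no longer than $W'$, contains every edge all of whose segments are used by $W'$, and satisfies $p(W)\ge\pi(W')-p_{\max}$.*

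*Proof.* Regard $W'$ as a multigraph. Inner nodes have even degree, so the segments of one edge have multiplicities of equal parity. If all segments of $e$ are used, replace them by as many copies of $e$ as their least multiplicity.

Otherwise, let $x_e<1$ be the fraction of segments used. The used segments form a prefix and a suffix of the path and have even multiplicities. They cost at least $2x_et_e$, and their inner nodes have profit $x_ep_e$. Delete them.

These operations preserve the degree parities of the visited original nodes and keep those nodes connected. Over the edges with $0<x_e<1$, maximize $\sum p_ez_e$ subject to $\sum t_ez_e\le\sum t_ex_e$ and $0\le z\le1$. A basic optimal solution has value at least $\sum p_ex_e$ and at most one fractional coordinate. Add two copies of every edge with $z_e=1$. Each such edge has a visited end, so the result has an Euler walk from $s$ to $l$ with the required properties. $\square$

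## 4 A Dynamic Program for Several Walks

In this section and the next, $(V,d)$ is a metric on $n$ nodes with integer distances, where distance zero is allowed. The node profits $\pi\ge0$ are bounded by a polynomial in $n$, and $\hat\pi(v)=\lceil\pi(v)\rceil$. A walk is any sequence of nodes, and two consecutive entries form a *step*.

A *$\rho$-oracle* is a polynomial-time algorithm that, given a metric and a budget $b$, returns a walk of length at most $b$ visiting at least $1/\rho$ times as many nodes as any *closed* walk of length at most $b$. The returned walk may have arbitrary ends. By trying all roots, we obtain a $\rho$-oracle from a $\rho$-approximation for any of the usual versions of the unit-profit OP: closed with or without a root, or open with zero, one or two prescribed ends. We assume that a $\rho$-oracle is given.

A *multigraph* $F$ is a multiset of pairs of nodes, with loops allowed. We write $V(F)$ for the ends of its edges, $d(F)$ for its length, and $+$ for the multiset sum. A walk is also viewed as the multigraph of its steps, a one-node walk being a loop. We say that $F$ *realizes* $H$, written $F\succeq H$, if

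1. every node has the same degree parity in $F$ and in $H$;
2. the ends of each edge of $H$ lie in one component of $F$;
3. every component of $F$ contains a node of $H$.

This relation is reflexive and transitive, and $F\succeq H$, $F'\succeq H'$ imply $F+F'\succeq H+H'$. If $F$ realizes the single edge $sl$, then it has an Euler walk from $s$ to $l$.

A *basic set* has the form $\{v: d(a,v)+\sigma d(a',v)\le\theta\}$ with $a,a'\in V$, $\sigma\in\{-1,0,1\}$ and $\theta\in\mathbb R$. There are $O(n^3)$ basic sets. A set has *complexity* at most $k$ if it is a Boolean combination of at most $k$ basic sets.

The algorithm has a constant parameter $k$. Let $\mathcal U$ be the family of sets of complexity at most $k$, and call a multigraph *small* if it has at most $k$ edges. Let $\mathcal B$ consist of $0$ and the numbers $\lfloor(1+1/k)^i\rfloor$, $i\ge0$, up to the first that is at least $7B$.

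For every $Y\in\mathcal U$ and $b\in\mathcal B$, run the oracle with budget $b$ on $\hat\pi(v)$ coincident copies of each $v\in Y$. The *pool* consists of the returned walks, their subwalks, and the empty walk.

A *state* is a triple $(U,H,q)$ with $U\in\mathcal U$, $H$ small, and $q\in\{0,\dots,\hat\pi(V)\}$. Multigraphs are *derived* for states by two rules.

- **(D1)** Let $A$ be in the pool and $X$ be small. If $A+X\succeq H$ and $\hat\pi(U\cap V(A+X))\ge q$, then $A+X$ is derived for $(U,H,q)$.
- **(D2)** Let $F_i$ be derived for $(U_i,H_i,q_i)$, $i=1,2$, where $U_1,U_2$ are disjoint subsets of $U$. If $X$ is small and $H_1+H_2+X\succeq H$, then $F_1+F_2+X$ is derived for $(U,H,q_1+q_2)$.

**Lemma 2.** *If $F$ is derived for $(U,H,q)$, then $F\succeq H$ and $\hat\pi(U\cap V(F))\ge q$. For fixed $k$, a shortest derived multigraph for every state that has one can be computed in polynomial time.*

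*Proof.* The first claim follows by induction on the derivation. For the second, there are polynomially many states and rule applications. If a state occurs twice on a root-to-leaf path of a derivation tree, we may replace the upper subtree by the lower one without increasing the length. It therefore suffices to apply all rules for as many rounds as there are states, keeping a shortest multigraph for each state.

Multiplicities are stored in binary. At the end, each positive multiplicity can be reduced to 1 or 2 with its parity preserved. $\square$

It remains to show that good derivations exist. A *system* $\mathcal W$ is a list of walks, of total length $d(\mathcal W)$. The multigraph $H(\mathcal W)$ has one edge joining the ends of each walk.

A *task* is a pair $(U,\mathcal W)$ with $U\subseteq V$ and $d(\mathcal W)\le B$. Its *length* is $d(\mathcal W)$, its *value* is $\pi(U\cap V(\mathcal W))$, and its *size* is the larger of $|\mathcal W|$ and the complexity of $U$. The walks need not stay in $U$. A *solution* with *score* $q$ is a multigraph $F$ derived for $(U,H(\mathcal W),q)$, and its *overrun* is $d(F)-d(\mathcal W)$. Tasks without walks are solved by the empty multigraph and will be ignored.

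We call a quantity *bounded* if it is at most a computable function of the size of the given task and the accuracy parameters. Each statement below holds once $k$ exceeds a bounded threshold, namely one that accommodates the sets and multigraphs in its proof.

A task *splits* into a family of tasks if any solutions of these tasks yield a solution of it whose score and overrun are the sums of theirs. Splitting is transitive. We repeatedly use the following instance.

**(S)** Cut the walks of $\mathcal W$ at a bounded number of positions and delete a bounded number of steps. Distribute the resulting subwalks among systems $\mathcal W_1,\dots,\mathcal W_c$, with $c$ bounded. If $U_1,\dots,U_c$ are disjoint subsets of $U$ of bounded complexity, then $(U,\mathcal W)$ splits into the tasks $(U_i,\mathcal W_i)$.

Indeed, if $X$ consists of the deleted steps, then $\sum_iH(\mathcal W_i)+X\succeq H(\mathcal W)$ and $\sum_id(\mathcal W_i)+d(X)=d(\mathcal W)$. So (S) follows by repeated use of (D2).

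For a 1-Lipschitz function $f$ and a walk $W$ with ends $u,v$, define the *defect*
$$\operatorname{def}_f(W)=d(W)-|f(u)-f(v)|.$$
The defect of a subwalk is at most that of the walk. The defect of a system is the sum over its walks. We write $\mathcal W[Y]$ for the system of maximal subwalks lying inside $Y$, including one-node subwalks.

**Lemma 3.** *Let $1/\delta$ be a positive integer, and let $f(v)=\min_{a\in I}(c_a+d(a,v))$ with real $c_a$ and $|I|$ bounded. Then $(U,\mathcal W)$ splits into tasks of the form $(U\cap Y,\mathcal W[Y])$, each of bounded size, with the same total value and with total length at most $(1+\delta)\operatorname{def}_f(\mathcal W)$.*

*Proof.* Put $K=|\mathcal W|$, $L=d(\mathcal W)$ and $\Delta=L-\operatorname{def}_f(\mathcal W)$. For a level $r\in\mathbb R$, let $\nu(r)$ be the number of steps, and $\mu(r)$ the number of walks, with exactly one end in $\{f\le r\}$. Then
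$$\mu\le\min(K,\nu),\qquad \int\mu=\Delta,\qquad \int\nu\le L.$$
Call $r$ *thin* if $\nu(r)\le\Lambda:=K+K/\delta$, and *thick* otherwise. The sets $\{f\le r\}$ at thin levels form a chain $\emptyset=S_0\subset\dots\subset S_m=V$, and each has complexity at most $|I|$. Put $Y_j=S_j\setminus S_{j-1}$.

The systems $\mathcal W[S_j]$ and $\mathcal W[Y_j]$ have at most $K+2\Lambda$ walks, and at most $\Lambda$ steps join $S_{j-1}$ to $Y_j$. By (S), the task $(U\cap S_j,\mathcal W[S_j])$ splits into the corresponding tasks for $S_{j-1}$ and $Y_j$. Hence $(U,\mathcal W)$ splits into the tasks for $Y_1,\dots,Y_m$, and the total value is unchanged.

Let $L'$ be their total length. They contain no step that crosses a thin level, so $L-L'\ge\int_{\rm thin}\nu\ge\Delta-\int_{\rm thick}\mu$. At a thick level, $\mu\le K\le\delta(\nu-\mu)$. Therefore $\int_{\rm thick}\mu\le\delta(L-\Delta)$, and $L'\le(1+\delta)(L-\Delta)$. $\square$

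**Lemma 4.** *Let $H$ be a nonempty multigraph and $I=V(H)$. There are a forest $T$ on the node set $I$ that connects the ends of every edge of $H$, and a function $f(v)=\min_{a\in I}(c_a+d(a,v))$, such that $d(T)\le2\sum_{uv\in H}|f(u)-f(v)|$.*

*Proof.* The primal-dual theorem of Goemans and Williamson [11] provides such a forest $T$ together with numbers $y_S\ge0$, indexed by the sets $S\subseteq I$ that separate the ends of some edge of $H$. These satisfy $d(T)\le2\sum_Sy_S$, and the sets separating any two nodes $a,a'\in I$ have total $y$-value at most $d(a,a')$.

Orient the edges of $H$, and assign each $S$ to one edge $e=uv$ that it separates. Let $\chi_S=\pm\mathbf 1_S$, with the sign chosen so that $\chi_S(u)-\chi_S(v)=1$. Take independent uniform signs $\sigma_e$ and put
$$f=\sum_e\sigma_e\sum_{S\text{ assigned to }e}y_S\chi_S.$$
For every choice of signs, $f$ is 1-Lipschitz on $I$. For $e=uv$,
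$$\mathbb E|f(u)-f(v)|\ge\mathbb E\big[\sigma_e(f(u)-f(v))\big]=\sum_{S\text{ assigned to }e}y_S.$$
Hence some choice satisfies the claimed inequality. The function $\min_{a\in I}(f(a)+d(a,v))$ extends it to $V$. $\square$

**Lemma 5.** *For every $\eta>0$, a task of length $L$ and value $P$ has a solution with score at least $P/\rho$ and overrun at most $\eta L$.*

*Proof.* Fix $\delta\le\min(1/2,\eta/66)$ with $1/\delta$ an integer, and let $k\ge1/\delta$. Let the task be $(U,\mathcal W)$, with $K$ walks, and put $\gamma=\delta L/K$.

Mark the ends of every walk. Scanning each walk, also mark a position whenever the length since the last mark exceeds $\gamma$. Every node of a walk is then within distance $\gamma$ of a mark of that walk. Cutting at the marks gives a system $\mathcal W'$ of at most $K+K/\delta$ walks. Apply Lemma 4 to $H(\mathcal W')$. We obtain $f$ and a forest on the marks of length at most $2\Delta$, where $\Delta=L-\operatorname{def}_f(\mathcal W')\le L$.

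*A direct solution.* The forest has at most $K$ components, since the marks of each walk of $\mathcal W$ are connected. While two components contain nodes at distance at most $2\gamma$, join those nodes. This leaves trees $T_1,\dots,T_c$, with $c\le K$, of total length at most $2\Delta+2\delta L$.

The sets $Z_i=\{v:d(v,V(T_i))\le\gamma\}$ are disjoint and have bounded complexity. Let $\mathcal W_i$ consist of the walks of $\mathcal W$ whose marks lie in $T_i$. These walks stay in $Z_i$. With $Y_i=U\cap Z_i$, the task splits by (S) into the tasks $(Y_i,\mathcal W_i)$, of total value $P$.

By taking each edge of a tree once or twice, we can make any even subset of its nodes the set of odd-degree nodes. Thus $\mathcal W_i$, together with one or two copies of each edge of $T_i$, forms a closed walk $J_i$ of length at most $L_i^+=d(\mathcal W_i)+2d(T_i)\le7B$. Choose $b_i\in\mathcal B$ with $L_i^+\le b_i\le(1+\delta)L_i^+$. Comparing the oracle's answer for $(Y_i,b_i)$ with $J_i$, we find a pool walk $A_i$ such that
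$$d(A_i)\le b_i,\qquad \hat\pi\big(Y_i\cap(V(A_i)\cup V(T_i))\big)\ge\pi\big(Y_i\cap V(\mathcal W_i)\big)/\rho. \tag{1}$$
This is the only use of the oracle.

Trim $A_i$ until it is empty or both its ends lie in $Y_i$. Join each end to $T_i$ by an edge of length at most $\gamma$. Then add one or two copies of each edge of $T_i$ so as to match the parities of $H(\mathcal W_i)$, or a loop if $T_i$ is a single node. The result is connected and contains $V(T_i)$, so it solves $(Y_i,\mathcal W_i)$ by (D1). Together these solutions have score at least $P/\rho$ and overrun at most
$$\delta L+(4+2\delta)\sum_id(T_i)+2\gamma K\le10\Delta+13\delta L. \tag{2}$$

*Recursion.* We show by induction on $h$ that every task has a solution with score at least $P/\rho$ and overrun at most $\alpha_hL$, where
$$\alpha_h=33\delta+10(1-\delta)^h.$$
The required $k$ depends only on $h$, $\delta$ and the size of the task.

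If $h=0$ or $\Delta\le2\delta L$, use (2). Otherwise, by (S) and Lemma 3 applied to $\mathcal W'$ and $f$, the task splits into tasks of bounded size, of total value $P$, and of total length at most $(1+\delta)(1-2\delta)L\le(1-\delta)L$. By induction the total overrun is at most $\alpha_{h-1}(1-\delta)L\le\alpha_hL$.

Finally, choose $h$ with $10(1-\delta)^h\le\eta/2$. $\square$

## 5 Meeting the Time Budget

Let $\operatorname{ex}(\mathcal W)=d(\mathcal W)-d(H(\mathcal W))$ be the total excess of a system. To remove the overrun of Lemma 5, we first pass to tasks whose total length is proportional to the excess.

For a single walk starting at $a$, this is Lemma 3 with $f=d(a,\cdot)$. Different walks need different functions, however, and they may share nodes. The next lemma encloses a nearly shortest walk in a simple set that a second such walk can meet only along two stretches, on which the function of the first walk also works.

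**Lemma 6.** *Let $f=d(a,\cdot)$ and $g=d(a',\cdot)$, and let $Q,W$ be walks with $\operatorname{def}_f(Q)\le\beta$ and $\operatorname{def}_g(W)\le\beta$. There is a set $Z\supseteq V(Q)$ of complexity at most 4 such that $Z\cap V(W)$ is covered by at most two subwalks of $W$, each of $f$-defect at most $3\beta$.*

*Proof.* Orient $Q$ so that $f$ is no smaller at its last node than at its first node $v_0$. To an occurrence of a node $v$ at length $\tau$ along $Q$, assign $x_v=f(v_0)+\tau$. The defect bound gives $x_v-\beta\le f(v)\le x_v$.

The points $(x_v,g(v))$ lie on the graph of a bounded 1-Lipschitz function $\psi:\mathbb R\to\mathbb R$, obtained by interpolating linearly and extending by constants. In the same way, the occurrences of nodes $v$ on $W$ have numbers $y_v$ with $|y_v-g(v)|\le\beta$ and $f(v)=\varphi(y_v)$, for a bounded 1-Lipschitz function $\varphi$.

The bounded continuous function $\varphi\circ\psi$ has a fixed point $x^*$. Put $y^*=\psi(x^*)$, $\bar f=f-x^*$ and $\bar g=g-y^*$. On $Q$ we have
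$$|\bar g(v)|=|\psi(x_v)-\psi(x^*)|\le|x_v-x^*|\le|\bar f(v)|+\beta.$$
Symmetrically, $|\bar f|\le|\bar g|+\beta$ on $W$. Let $Z=\{v:|\bar g(v)|\le|\bar f(v)|+\beta\}$. This set contains $V(Q)$ and is determined by four threshold tests on $g\pm f$.

Every $v\in Z\cap V(W)$ satisfies $|\bar f(v)-\sigma\bar g(v)|\le\beta$ for some $\sigma\in\{-1,1\}$. For each $\sigma$, take the subwalk of $W$ from the first to the last position satisfying this inequality, if there is one. Its ends $u,v$ satisfy $|f(u)-f(v)|\ge|g(u)-g(v)|-2\beta$. Its $g$-defect is at most $\beta$, so its $f$-defect is at most $3\beta$. $\square$

The new subwalks may in turn meet further walks. We repeat the construction until a round adds little profit, and then give up that profit.

**Lemma 7.** *Let $\mathcal W$ have $K$ walks and let $P=\pi(V(\mathcal W))$. For every $\epsilon>0$, the task $(V,\mathcal W)$ splits into tasks of bounded size, made of subwalks of $\mathcal W$, with total value at least $(1-\epsilon)P$ and total length at most $C\operatorname{ex}(\mathcal W)$. Here $C\ge1$ depends only on $K$ and $\epsilon$.*

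*Proof.* Let the walks be $W_1,\dots,W_K$, let $f_i$ be the distance from the first node of $W_i$, and put $\xi=\operatorname{ex}(\mathcal W)$. Then $\operatorname{def}_{f_i}(W_i)\le\xi$. Subwalks are regarded as intervals of positions.

Fix $i$. We construct growing families $\mathcal Q_r$ of subwalks, each member having $f_i$-defect at most $3^r\xi$. Start with $\mathcal Q_0=\{W_i\}$. For each $Q\in\mathcal Q_r$ and each $j$, apply Lemma 6 to $Q$ and $W_j$ with $f=f_i$, $g=f_j$ and $\beta=3^r\xi$. Call the resulting set $Z(Q,j)$. Let $\mathcal Q_{r+1}$ consist of $\mathcal Q_r$ and all the resulting subwalks, and put
$$Z_r=\bigcup_{Q\in\mathcal Q_r}\ \bigcap_{j=1}^KZ(Q,j).$$
Then $|\mathcal Q_r|\le(2K+1)^r$ and
$$V(\mathcal Q_r)\subseteq Z_r\cap V(\mathcal W)\subseteq V(\mathcal Q_{r+1}).$$
The sets $V(\mathcal Q_{r+1})\setminus V(\mathcal Q_r)$ are disjoint. Hence one of them, with $r<R:=\lceil K/\epsilon\rceil$, has profit at most $\epsilon P/K$. For this $r$ write $\mathcal Q^i=\mathcal Q_r$ and $Z^i=Z_r$. We have
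$$V(\mathcal Q^i)\subseteq Z^i,\qquad \pi\big((Z^i\cap V(\mathcal W))\setminus V(\mathcal Q^i)\big)\le\epsilon P/K. \tag{3}$$

Do this for every $i$, and put $U_i=Z^i\setminus(Z^1\cup\dots\cup Z^{i-1})$. These sets are disjoint, have bounded complexity, and cover $V(\mathcal W)$.

Delete the steps immediately before and after every member of every $\mathcal Q^i$. This leaves at most $M$ pieces, where $M$ depends only on $K$ and $\epsilon$. As an interval, each piece is contained in or disjoint from each member. Put a piece into $\mathcal W_i$ if $i$ is the least index such that a member of $\mathcal Q^i$ contains it. Such an index exists because $W_j\in\mathcal Q^j$. By (S), the task splits into the tasks $(U_i,\mathcal W_i)$.

We claim that every $v\in U_i\cap V(\mathcal Q^i)$ lies on $\mathcal W_i$. It lies on a piece contained in a member of $\mathcal Q^i$, and that piece belongs to some $\mathcal W_j$ with $j\le i$. Then $v\in V(\mathcal Q^j)\subseteq Z^j$, and $v\in U_i$ forces $j=i$. By (3), the total value is therefore at least $(1-\epsilon)P$.

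Each piece in $\mathcal W_i$ has $f_i$-defect at most $3^R\xi$. Apply Lemma 3 to $(U_i,\mathcal W_i)$ with $f_i$ and $\delta=1$. The resulting tasks have total length at most $2M3^R\xi$. $\square$

The shortcutting argument of [7, 12] takes the following form.

**Lemma 8.** *Let $\mathcal W$ have $K$ walks, let $1/\epsilon$ be a positive integer, and put $K'=K+1/\epsilon$. There is a system $\mathcal W'$ of at most $K'+1$ subwalks of $\mathcal W$ with $\pi(V(\mathcal W'))\ge(1-\epsilon)\pi(V(\mathcal W))$ and with the following property. Any solution of $(V,\mathcal W')$ with overrun at most $\operatorname{ex}(\mathcal W')/K'$ yields a solution of $(V,\mathcal W)$ with the same score and overrun at most $0$.*

*Proof.* Credit the profit of each visited node to one of its occurrences. Scan each walk, and cut it at a position whenever the credit since the last cut, including this position, exceeds $\epsilon\pi(V(\mathcal W))$. There are at most $K'$ pieces, and the interior of each has credit at most $\epsilon\pi(V(\mathcal W))$.

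Take a piece of largest excess $\xi^*$, with ends $u,v$, and replace it by the two one-node walks $u$ and $v$. The resulting system $\mathcal W'$ has the required profit, and $\operatorname{ex}(\mathcal W')\le K'\xi^*$. By (D2), adding the edge $uv$ to a solution of $(V,\mathcal W')$ gives a solution of $(V,\mathcal W)$ whose overrun is smaller by $\xi^*$. $\square$

**Theorem 9.** *For all positive integers $K$ and $1/\epsilon$ there is a $k$ such that, given a $\rho$-oracle, every task $(V,\mathcal W)$ with at most $K$ walks has a solution of length at most $d(\mathcal W)$ and score at least $(1-\epsilon)^2\pi(V(\mathcal W))/\rho$.*

*Proof.* Take $\mathcal W'$ from Lemma 8 and split $(V,\mathcal W')$ by Lemma 7. Solve each resulting task by Lemma 5 with $\eta=1/(CK')$. The total overrun is at most $\operatorname{ex}(\mathcal W')/K'$, so Lemma 8 applies. $\square$

## 6 The Mixed Orienteering Problem

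We now return to profits on the nodes and edges of $G$. The AOP is the case in which all node profits are zero.

**Theorem 10.** *A $\rho$-oracle yields, for every fixed $\epsilon>0$, a polynomial-time $(\rho+\epsilon)$-approximation algorithm for the MOP in undirected graphs.*

*Proof.* It suffices to obtain profit $(1/\rho-5\epsilon)\mathrm{OPT}$ when $N=1/\epsilon\ge3$ is an integer. We may assume $\mathrm{OPT}>0$. Let $W^*$ be an optimal walk. We guess

- the largest profit $p^*$ of a node or edge of $W^*$;
- the set $D$ of the $N$ most profitable edges of $W^*$, or all its edges if there are fewer;
- the order and directions of the first traversals of the edges of $D$.

There are polynomially many guesses. We try them all and return the best feasible walk found.

Consider the correct guess. Removing the guessed traversals from $W^*$ leaves a system $\mathcal W$ of at most $N+1$ walks, of total length at most $B-t(D)$. The guess determines $H=H(\mathcal W)$.

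Give profit zero to the edges of $D$, to all edges of profit above $\epsilon p(D)$, and to all nodes and edges of profit above $p^*$. Among the nodes and edges of $W^*$, only those in $D$ are affected. So $\mathcal W$ has profit $\mathrm{OPT}-p(D)$, where $p(D)$ always refers to the original profits.

Form $G_N$ with the modified profits. Let $(V,d)$ be its shortest-path metric and $n=|V|$. Multiply the node profits by $\lambda=n/(\epsilon p^*)$, so that each is at most $n/\epsilon$.

Run the dynamic program, and take the largest $q$ for which some $F$ of length at most $B-t(D)$ is derived for $(V,H,q)$. By Theorem 9,
$$q\ge\lambda(1-\epsilon)^3(\mathrm{OPT}-p(D))/\rho.$$
By Lemma 2, the unscaled profit of $V(F)$ is at least $(q-n)/\lambda=q/\lambda-\epsilon p^*$.

We have $F+D\succeq H+D\succeq\{sl\}$, so $F+D$ has an Euler walk from $s$ to $l$. Expand the edges of $F$ into shortest paths of $G_N$ and the edges of $D$ into their own segments. The resulting walk has length at most $B$. Lemma 1 turns it into a feasible walk of $G$ that contains $D$ and loses at most $\epsilon p(D)$ of modified profit. Its original profit is at least
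$$p(D)+\frac{(1-\epsilon)^3}{\rho}\big(\mathrm{OPT}-p(D)\big)-\epsilon p^*-\epsilon p(D)\ \ge\ \Big(\frac1\rho-5\epsilon\Big)\mathrm{OPT}.\qquad\square$$

Chekuri, Korula and Pál [6] give, for every fixed $\epsilon>0$, a polynomial-time $(2+\epsilon)$-approximation for the undirected unit-profit OP with prescribed ends. Using it as the oracle gives the next statement.

**Corollary 11.** *For every fixed $\epsilon>0$, the AOP and the MOP in undirected graphs have polynomial-time $(2+\epsilon)$-approximation algorithms.*

The *approximation threshold* of a problem is the infimum of the constant ratios achievable in deterministic polynomial time.

**Corollary 12.** *In undirected graphs with arbitrary nonnegative travel times, the OP, the unit-profit OP, the AOP, the unit-profit AOP and the MOP have the same approximation threshold. It is the same for closed walks, with or without a root, and for open walks with zero, one or two prescribed ends.*

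*Proof.* Each version reduces to the MOP with prescribed ends by trying all admissible ends. By Theorem 10, it remains to turn a $\rho$-approximation for each version into an oracle of ratio arbitrarily close to $\rho$. For versions with node profits this was noted in Section 4.

For edge profits we use pendant edges as in [10]. Take the complete graph of an $n$-node metric, attach $M=\lceil n^2/\epsilon\rceil$ pendant edges of length zero to each node, and give all edges profit 1. A closed walk through $j\ge1$ nodes yields profit at least $Mj$. Conversely, a walk of profit at least $Mj/\rho$ visits at least $j/\rho-n^2/M\ge(1/\rho-\epsilon)j$ nodes of the metric. $\square$

## 7 The AOP with Profits Equal to Travel Times

Assume now that $p_e=t_e$ for every edge and that nodes have no profit. This case is NP-hard even for unit lengths: in an $n$-node cubic graph, a closed walk with $n$ steps and $n$ distinct edges is a Hamiltonian cycle.

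We replace the oracle by postman tours. Bermond, Jackson and Jaeger [4] proved that a connected bridgeless graph with $m$ edges has a closed walk of at most $4m/3$ steps containing all edges. By subdivision, the same bound holds for positive integer lengths, with $m$ the total length. A shortest closed walk containing all edges can be found in polynomial time [8].

Contract the edges of length zero. Choose an optimal walk $W^*$ that uses each edge at most twice, so that its length is at most $2\,\mathrm{OPT}$. Proceed as in the proof of Theorem 10, but guess and remove *all* traversals of the edges of $D$, and deduct their length from the budget. Call an edge, and its segments, *light* if it keeps its profit.

The remaining system $\mathcal W^*$, viewed in $G_N$, has at most $2N+1$ walks and uses only light segments. An inner node of a light edge has scaled profit $\lambda$ times the length of an incident segment, and that length equals the distance between the ends of the segment. Hence every subwalk $Q$ of $\mathcal W^*$ satisfies
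$$\pi\big(V(Q)\setminus\{\text{ends of }Q\}\big)\le\lambda\,d(Q). \tag{4}$$
Call a task $(U,\mathcal W)$ *internal* if its walks are subwalks of $\mathcal W^*$ and stay inside $U$.

**Lemma 13.** *For fixed $k$ we can construct in polynomial time, without an oracle, a pool with which Lemma 5 holds for internal tasks with $1/\rho=\frac34(1-\epsilon)$.*

*Proof.* All tasks that arise from an internal task in the proof of Lemma 5 are internal. So we only need a pool, closed under subwalks, that satisfies (1). Drop the index $i$ there. We have $V(T)\subseteq V(\mathcal W)\subseteq Y$, all walks of $\mathcal W$ have their ends in $T$, and the closed walk $J$ has length at most $b$.

Let $\Gamma$ be the multigraph on $Y$ formed by the edges of $T$ and the light segments inside $Y$, with one exception: omit each segment that is incident with an inner node belonging to $V(T)$ and is not used by $\mathcal W$. At most $2|V(T)|$ segments are omitted. There are thus polynomially many possibilities for $Y$, $T$ and $\Gamma$, and we enumerate them. Note that $J$ is a closed walk of $\Gamma$. Let $\pi_0$ and $\hat\pi_0$ be $\pi$ and $\hat\pi$ with the profits on $V(T)$ set to zero.

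A *full subgraph* of $\Gamma$ is a connected subgraph consisting of some 2-edge-connected components and the bridges between them. Its *weight* $w$ is twice the length of its bridges plus $4/3$ times the length of its other edges. By [4], it has a postman tour of length at most $w$.

For each integer $q$, the knapsack dynamic program on the forest of bridges finds a full subgraph of least weight with $\hat\pi_0$-profit at least $q$, if one exists. Compute a shortest postman tour of it, and add all cyclic subwalks of this tour to the pool. If the tour is longer than $b$, a uniformly random arc of length $b$ contains each of its nodes with probability at least $b/w$. So some pool walk of length at most $b$ has $\hat\pi_0$-profit at least $q\min(1,b/w)$.

Let $S$ be the smallest full subgraph containing $J$, and let $x$ be the length of the edges of $S$ that $J$ does not use. Since $J$ uses every bridge of $S$ at least twice, $w(S)\le\frac43(b+x)$.

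An unused edge of $S$ is a segment lying on a cycle of $\Gamma$. Let $v$ be an inner node at one of its ends. Then $v\notin V(T)$, by the definition of $\Gamma$. Also $v\notin V(\mathcal W)$, because a subwalk of $\mathcal W^*$ uses both segments at every inner node other than its ends. The cycle must continue through the other segment at $v$, which is therefore also an unused edge of $S$. Repeating this argument, we see that the unused edges of $S$ form whole subdivided edges whose inner nodes are not on $J$. Hence
$$\pi_0(V(S))\ge P_0+(1-\epsilon)\lambda x,\qquad\text{where }P_0=\pi_0(V(\mathcal W)).$$

By (4), $P_0\le\lambda b$. If $b=0$, then $P_0=0$ and the empty walk satisfies (1). Otherwise take $q=\hat\pi_0(V(S))$. Some pool walk of length at most $b$ has $\hat\pi_0$-profit at least
$$\frac{3b}{4(b+x)}(1-\epsilon)(P_0+\lambda x)\ \ge\ \frac34(1-\epsilon)P_0.$$
Adding the profit of $V(T)$ gives (1). $\square$

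**Theorem 14.** *For every fixed $\epsilon>0$, the AOP in undirected graphs with $p_e=t_e$ for all edges has a polynomial-time $(4/3+\epsilon)$-approximation algorithm.*

*Proof.* Run the dynamic program with the pool of Lemma 13. Apply Lemma 8 to $\mathcal W^*$, obtaining an internal task $(V,\mathcal W')$ of length $L\le2\,\mathrm{OPT}$, excess $\xi$, and value
$$P\ge\lambda(1-\epsilon)^2(\mathrm{OPT}-p(D)).$$
Let $C$ be the constant of Lemma 7 for $\mathcal W'$. The tasks produced by that lemma need not be internal, so we distinguish two cases.

- If $C\xi\ge\epsilon L$, apply Lemma 13 directly to $(V,\mathcal W')$ with $\eta=\epsilon/(CK')$. The score is at least $\frac34(1-\epsilon)P$ and the overrun is at most $\xi/K'$.
- If $C\xi<\epsilon L$, split $(V,\mathcal W')$ by Lemma 7 into tasks of total length at most $2\epsilon\,\mathrm{OPT}$. Solve each such task $(U,\mathcal W)$ by the multigraph $H(\mathcal W)$ itself, using (D1) with the empty walk. The overrun is at most $0$, and by (4) the total score is at least $(1-\epsilon)P-2\epsilon\lambda\,\mathrm{OPT}$.

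In both cases Lemma 8 gives a solution of $(V,\mathcal W^*)$ with overrun at most $0$ and score at least
$$\lambda\Big(\tfrac34(1-\epsilon)^3(\mathrm{OPT}-p(D))-2\epsilon\,\mathrm{OPT}\Big).$$
Adding the guessed traversals and rounding as in the proof of Theorem 10, we obtain a feasible walk of profit at least $(\frac34-7\epsilon)\mathrm{OPT}$. Rescaling $\epsilon$ completes the proof. $\square$
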